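# A Tight Log-Log Delay Gap for Non-Preemptive Retrieval with a Single MDS Code and Shifted NLU Downloading Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proxy that reads erasure-coded files with $L$ threads can speed up one read by downloading redundant chunks, at the expense of later reads. For New-Longer-than-Used (NLU) downloading times, known online policies come within $O(\ln L)$ mean chunk times of the optimal average flow time under arbitrary arrivals. We study how small this gap can be when all files use one $(n,k)$ MDS code, service is non-preemptive, and each download takes a positive constant plus a continuous NLU time of mean $y$. Let $M=\min\{k,n-k+1,L\}\ge 2$. We give a first-come-first-served policy with harmonically decreasing redundancy whose gap is at most $y\ln\ln M+O(1)$. When the random part is exponential, every online policy has gap at least $y\ln\ln M-O(1)$, and every policy that gives redundant chunks the lowest priority has gap at least $\frac y2\ln M-O(1)$. The $O(1)$ terms depend only on the downloading time distribution.

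## I. Introduction

A file stored with an $(n,k)$ maximum distance separable (MDS) code can be restored from any $k$ of its $n$ chunks. A reader that requests more than $k$ chunks therefore need not wait for the slowest ones. The extra requests have a cost, however. Measurements on Amazon S3 show that a download takes a constant time followed by a roughly exponential time [5], [6]. Every redundant download pays the constant again, while other reads may be waiting for its thread.

Sun, Zheng, Koksal, Kim and Shroff [1] analyzed this tradeoff for $L$ threads and an arbitrary arrival sequence. For NLU downloading times of mean $1/\mu$, they showed that two policies, SEDPT-NR and SEDPT-WCR, are within $O(\ln L)/\mu$ of the optimal average flow time. Neither policy starts a redundant download while a required one is waiting. The logarithm is the resulting wait for the slowest of up to $L$ chunks.

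This raises a question even when all files use the same code. *Can an online policy remove the logarithm by downloading a few redundant chunks while requests are waiting, and how close to the optimum can it get?* A fixed positive amount of redundancy loses throughput. The right amount depends on how many later requests will be delayed, which an online policy does not know.

We answer the question for a single code and non-preemptive service. The downloading time is $\Delta+Y$, where $\Delta>0$ is a constant and $Y$ is a continuous NLU variable of mean $y$. Write $M=\min\{k,n-k+1,L\}$ and $H_M=\sum_{j=1}^M 1/j$. The results, summarized in Table I, are as follows.

- We propose a First-Come-First-Served policy with Harmonic Redundancy (FCFS-HR). Its delay gap is at most $y\ln H_M+O(1)$ for every arrival sequence. The only feature of the distribution that it uses is the mean.
- For exponential $Y$, every online policy has gap at least $y\ln H_M-O(1)$. The best possible gap in this model is therefore $y\ln\ln M$, up to an additive constant.
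- For exponential $Y$, every policy that gives redundant chunks the lowest priority has gap at least $\frac y2\ln M-O(1)$. A sharper analysis of the existing policies cannot yield the improvement.

**Table I.** Worst-case delay gaps without preemption.

| Result | Codes | Downloading time | Policy | Delay gap |
|---|---|---|---|---|
| [1, Thm. 5] | any | NLU | SEDPT-NR | $\le 2H_L/\mu$ |
| Theorem 1 | single | $\Delta$ + continuous NLU | FCFS-HR | $\le y\ln\frac{H_M}{\mu\Delta}+\frac{32}{\mu}$ |
| Theorem 2 | single | $\Delta$ + exponential | any online policy | $\ge y\ln(\mu\Delta H_M)-\frac{36}{\mu}$ |
| Theorem 3 | single | $\Delta$ + exponential | low-priority redundancy | $\ge \frac y2\ln M-\frac{30}{\mu}$ |

The numerical constants are large and have not been optimized. The theorems determine growth rates and do not predict gains for short codes.

## II. Related Work

The closest work is [1], from which we take the model and the additive performance criterion. Sun, Koksal and Shroff later obtained the gap $(\ln\min\{k_{\max},L\}+1)/\mu$ for jobs of at most $k_{\max}$ tasks, with task replication [2] and without it [3]. Those results allow unequal job sizes and all NLU distributions. We borrow their idea of splitting a request's delay at the moment its last chunk starts. Their bounds count all the time after that moment as loss. We show that an optimal policy must also pay most of that time, either directly or through the queueing caused by its own redundant downloads. Our averaging of start times is related to the mean busy times used in machine scheduling [10].

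A second line of work asks how much redundancy to use. With exponential downloads and a single code of sufficiently large distance, full redundancy is optimal [4]. The effect of the distribution on the value of redundancy is studied in [7], [8]. Liang and Kozat [5], [6] reduce redundancy as the backlog grows, using queueing approximations and trace-driven experiments. Our policy shares their FIFO chunk queue, but chooses the redundancy by a different rule and has a guarantee for every arrival sequence.

Spending a budget at a rate proportional to $1/j$ is a known response to an unknown horizon. Balseiro, Kroer and Kumar [9] obtain logarithmic competitive ratios for resource allocation in this way. In our problem no budget is given. Both the budget and the horizon have to be derived from a random queue that the policy itself influences.

## III. System Model

### A. Data Storage and Retrieval

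All files are stored with the same $(n,k)$ MDS code. There are $N<\infty$ read requests, arriving at arbitrary deterministic times $0=a_1\le\dots\le a_N$. A request is complete once $k$ of its $n$ chunks have been downloaded.

Downloading times are i.i.d. copies of $X=\Delta+Y$. We call the first $\Delta>0$ time units the *setup* and the rest the *transfer*.

**Definition 1. Shifted NLU distribution:** $X$ is *shifted NLU* if $Y\ge0$ has a continuous distribution function, finite mean $y$, and
$$\mathbb P(Y>t+\tau)\le \mathbb P(Y>t)\,\mathbb P(Y>\tau)\qquad\text{for all } t,\tau\ge0 .$$

This class includes the shifted exponential distributions, and the shifted gamma and Weibull distributions of shape at least one. Throughout, we write
$$\sigma=\frac1\mu=\Delta+y,\qquad \beta=\frac\sigma\Delta,\qquad \kappa=\min\{k,L\},\qquad M=\min\{\kappa,n-k+1\}.$$

### B. Thread Scheduling

Each of the $L$ threads downloads one chunk at a time. Service is non-preemptive: a thread is released only when its chunk or its request is complete. Policies may idle and may randomize, but cannot foresee downloading times. An *online* policy also knows nothing about future arrivals.

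If request $i$ completes at time $c_{i,\pi}$ under policy $\pi$, the average flow time is
$$\overline D_\pi=\frac1N\sum_{i=1}^N(\mathbb E c_{i,\pi}-a_i).$$
Let $\overline D_{\rm opt}$ be its infimum over non-preemptive policies that know the arrival sequence. This is the benchmark of [1], since any particular sequence can be built into an online policy.

**Definition 2. Delay gap:** $\operatorname{Gap}(\pi)$ is the supremum of $\overline D_\pi-\overline D_{\rm opt}$ over all arrival sequences.

**Definition 3. Low-priority redundancy:** The first $k$ chunks started for a request are *primary*, and any others are *redundant*. A policy has *low-priority redundancy* if it starts a redundant chunk only when every request that has arrived has had all its primary chunks started.

## IV. Shifted NLU Chunk Downloading Time

### A. Harmonic Redundancy

In a *quota policy*, request $i$ appends $k+m_i$ chunks to a FIFO queue on arrival, where $0\le m_i\le M-1$. A free thread takes the first chunk in the queue. Every queued chunk is downloaded to its end, even if its request has already completed, so no cancellation mechanism is needed. Such a policy is admissible in our model, because a useless download can be imitated by idling for a random time.

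The following heuristic suggests the choice of $m_i$. Let $k=L$, $n=2L$ and $Y$ be exponential, and give each of $B$ simultaneous requests $m$ redundant chunks. The wait for slow chunks is about $y\ln(L/m)$, and the added queueing delay is of order $\sigma Bm/L$. The best $m$ is therefore of order $L/B$. An online policy must prepare for every scale of $B$ at once.

We propose the following quota policy (**FCFS-HR**).

*The requests are divided into epochs, and request 1 opens the first epoch. An arriving request opens a new epoch if the threads have accumulated at least $4L\sigma$ of total idle time since the current epoch was opened. The $j$th request of an epoch receives*
$$\min\left\{M-1,\ \left\lfloor \frac{L}{jH_M}\right\rfloor\right\}$$
*redundant chunks.*

**Lemma 1.** *Each epoch contains at most $L$ redundant chunks.*

*Proof.* For $1\le m<M$, at most $L/(mH_M)$ requests of the epoch receive $m$ or more redundant chunks. Sum over $m$. ∎

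### B. Delay Gap

**Theorem 1.** *Suppose that (i) all files use one $(n,k)$ MDS code, (ii) service is non-preemptive, and (iii) the downloading times are i.i.d. shifted NLU. Then, for every arrival sequence,*
$$\overline D_{\text{FCFS-HR}}\le \overline D_{\rm opt}+y\ln(\beta H_M)+32\sigma .$$

*Proof.* See Appendix C. In outline, we couple an arbitrary policy with FCFS-HR so that both have the same useful work to do. Consider an epoch of $B$ requests. The setups of redundant chunks delay the rest of the epoch, so the competitor gains little from using more than about $\beta L/B$ of them per request. FCFS-HR is within a factor $\beta H_M$ of this amount, and the NLU property converts that factor into an additive logarithm. ∎

**Remark 1.** A request is more likely to belong to a long epoch, and long epochs tend to contain unusually slow downloads. Lemma 1 alone therefore does not bound the extra work that a request sees. Lemma 6 in Appendix C controls this bias uniformly in $N$.

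## V. Shifted Exponential Chunk Downloading Time

### A. Arbitrary Online Policies

For exponential $Y$, the leading term of Theorem 1 cannot be improved, for any code and any number of threads.

**Theorem 2.** *Suppose that (i) all files use one $(n,k)$ MDS code, (ii) service is non-preemptive, and (iii) $Y$ is exponential. Then every online policy $\pi$, possibly randomized, satisfies*
$$\operatorname{Gap}(\pi)\ge y\ln(H_M/\beta)-36\sigma .$$

*Proof.* See Appendix D. In outline, we release $\Theta(\ln M)$ batches of doubling size, each shortly before the preceding work is expected to finish. The sequence may end after any batch. A policy that spends freely on every batch delays the later ones, and a policy that saves on a batch does badly if that batch is the last. ∎

Combining Theorems 1 and 2 gives the following.

**Corollary 1.** *Under the conditions of Theorem 2,*
$$\Big|\inf_{\pi\ \mathrm{online}}\operatorname{Gap}(\pi)-y\ln H_M\Big|\le y\ln\beta+36\sigma .$$

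### B. Policies with Low-Priority Redundancy

**Theorem 3.** *Under the conditions of Theorem 2, there is a single batch of requests, all arriving at time zero, on which every policy $\pi$ with low-priority redundancy satisfies*
$$\overline D_\pi-\overline D_{\rm opt}\ge \frac y2\ln M-30\sigma .$$

*Proof.* See Appendix E. ∎

This applies to SEDPT-NR. It also applies to the preemptive policy SEDPT-WCR of [1], which preempts only at new arrivals and hence never preempts on this instance.

## VI. Conclusions

For one MDS code, non-preemptive service and shifted exponential downloads, ignorance of future arrivals costs $y\ln\ln M+O(1)$ in worst-case average flow time. Harmonic redundancy attains this bound, and its guarantee extends to every shifted NLU distribution. Our proofs do not address the following questions.

- With a single code, does a log-log upper bound hold for NLU distributions that have no constant part?
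- Does Theorem 1 hold against a preemptive optimum?
- For which non-exponential $Y$ is the optimal single-code gap bounded?

## References

[1] Y. Sun, Z. Zheng, C. E. Koksal, K.-H. Kim, and N. B. Shroff, "Provably delay efficient data retrieving in storage clouds," *IEEE INFOCOM*, 2015. arXiv:1501.01661.

[2] Y. Sun, C. E. Koksal, and N. B. Shroff, "On delay-optimal scheduling in queueing systems with replications," arXiv:1603.07322.

[3] Y. Sun, C. E. Koksal, and N. B. Shroff, "Near delay-optimal scheduling of batch jobs in multi-server systems," arXiv:2309.16880.

[4] S. Chen et al., "When queueing meets coding: Optimal-latency data retrieving scheme in storage clouds," *IEEE INFOCOM*, 2014. arXiv:1404.6687.

[5] G. Liang and U. C. Kozat, "FAST CLOUD: Pushing the envelope on delay performance of cloud storage with coding," arXiv:1301.1294.

[6] G. Liang and U. C. Kozat, "TOFEC: Achieving optimal throughput-delay trade-off of cloud storage using erasure codes," arXiv:1307.8083.

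[7] N. B. Shah, K. Lee, and K. Ramchandran, "When do redundant requests reduce latency?" *Allerton Conference*, 2013.

[8] G. Joshi, E. Soljanin, and G. Wornell, "Efficient redundancy techniques for latency reduction in cloud systems," *ACM TOMPECS*, 2017.

[9] S. R. Balseiro, C. Kroer, and R. Kumar, "Online resource allocation under horizon uncertainty," arXiv:2206.13606.

[10] M. X. Goemans, M. Queyranne, A. S. Schulz, M. Skutella, and Y. Wang, "Single machine scheduling with release dates," *SIAM J. Discrete Math.*, 2002.

[11] A. Rényi, "On the theory of order statistics," *Acta Math. Acad. Sci. Hungar.*, 1953.

## Appendix A. Preliminaries

Let $\Lambda(t)=-\ln\mathbb P(Y>t)$ and $\psi(x)=\inf\{t\ge0:\Lambda(t)\ge x\}$. The function $\psi$ is nondecreasing and vanishes for $x\le0$. If $E\sim\mathrm{Exp}(1)$, then $\psi(E)$ has the law of $Y$. Put
$$T(q)=\psi(\ln(\kappa/q)).$$

**Lemma 2.** *For $x\in\mathbb R$ and $z\ge0$,*
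$$\psi(x+z)\le\psi(x)+\psi(z)\le\psi(x)+y(z+1).\tag{1}$$
*Moreover, $\operatorname{Var}X\le\sigma^2$, and the remaining time of a download of any age is stochastically at most $X$.*

*Proof.* The NLU property says that $\Lambda$ is superadditive, which gives the first inequality.

Let $g(t)=\int_t^\infty\mathbb P(Y>u)\,du$. The NLU property gives $g(t)\le y\,\mathbb P(Y>t)=-yg'(t)$, so $g(t)\le ye^{-t/y}$. Since $y\,\mathbb P(Y>t+y)\le g(t)$, we get $\Lambda(t+y)\ge t/y$, and hence $\psi(z)\le y(z+1)$. Also $\mathbb EY^2=2\int_0^\infty g\le2y^2$.

A download still in setup has at most $\Delta+Y$ left. A download in transfer has a remaining time stochastically at most $Y$. ∎

In particular, $T$ is nonincreasing and
$$T(q)\le T(zq)+y(\ln z+1)\qquad(z\ge1).\tag{2}$$

We also use $\sum_{j=1}^p\ln(p/j)\le p$ and Rényi's representation [11]. The latter states that, jointly in $q$, the $q$th largest of $p$ independent $\mathrm{Exp}(1)$ variables can be written as $\sum_{x=q}^pE_x/x$, with the $E_x$ independent $\mathrm{Exp}(1)$.

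**Lemma 3.** *Under a quota policy, let $v_i$ be the start time of the last chunk of request $i$. Then*
$$\mathbb Ec_i\le\mathbb Ev_i+\mathbb ET(m_i+1)+4\sigma .$$

*Proof.* Condition on the history at $v_i$ and put $q=m_i+1\le\kappa$. At most $\kappa+m_i$ chunks of the request are in service, and the request is complete once at most $m_i$ remain. Their remaining times are independent. By Lemma 2, $c_i-v_i$ is stochastically at most $\Delta+\psi(Z)$, where $Z=\sum_{x=q}^{\kappa+m_i}E_x/x$.

We have $\mathbb EZ\le\ln(\kappa/q)+1+\ln2$ and $\operatorname{Var}Z\le\pi^2/6$. Hence $\mathbb E(Z-\ln(\kappa/q))^+\le3$, and (1) gives $\mathbb E\psi(Z)\le T(q)+4y$. ∎

## Appendix B. Two Bounds for Arbitrary Policies

Fix an arrival sequence and a policy $\pi$ with finite average flow time. Here a thread serving a completed request is regarded as idle.

**Construction of the run.** Let $\xi_j$, $j>-L$, be independent $\mathrm{Exp}(1)$ variables. Each thread holds a *threshold*, and the initial thresholds are $\xi_{1-L},\dots,\xi_0$. They evolve as follows.

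- A chunk started with threshold $z$ has downloading time $\Delta+\psi(z)$.
- After $\tau$ units of transfer, the threshold is $z-\Lambda(\tau)$. If the chunk is terminated, the thread keeps this reduced threshold.
- The thread that makes the $j$th chunk completion in the system receives the new threshold $\xi_j$.

We have $\psi(z)>\tau$ exactly when $z>\Lambda(\tau)$. By memorylessness, at any stopping time the current thresholds are independent $\mathrm{Exp}(1)$ variables given the observed history. Every new chunk thus gets a fresh downloading time, and the run has the correct law. Define
$$X_j=\Delta+\psi(\xi_j),\qquad X[b,i]=\sum_{j=(b-1)k+1}^{ik}X_j .$$
The $X_j$ are i.i.d. copies of $X$.

**Slots.** Call the last $\kappa$ primary chunks of each request *critical*. Number all critical chunks $\ell=1,\dots,N\kappa$ in order of starting. We call $\ell$ a *slot* and $i(\ell)=\lceil\ell/\kappa\rceil$ its *level*. The request that owns slot $\ell$ need not be request $i(\ell)$. Let $u_\ell$ be the start time of the slot and $f_\ell$ the completion time of its owner. Then
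$$\sum_ic_{i,\pi}=\frac1\kappa\sum_\ell f_\ell.\tag{3}$$

A redundant chunk is *effective* if it finishes its setup. Let $\rho(s,t)$ count the effective redundant chunks started in $[s,t]$. If the owner of slot $\ell$ has $r$ effective redundant chunks, put $q_\ell=\min\{r+1,M\}$.

Every primary chunk finishes its setup, because it starts no later than the last-started of its request's $k$ completed chunks.

The first bound says that little redundancy forces a long wait for slow chunks.

**Lemma 4.** *There are random variables $\eta_\ell\ge0$ with $\sum_\ell\mathbb E\eta_\ell\le5\sigma N\kappa$ such that*
$$f_\ell-u_\ell\ge T(q_\ell)-\eta_\ell .$$

*Proof.* Fix a request and $1\le p\le\kappa$, and let $\ell$ be the slot of its $p$th last primary chunk. The last $p$ primary chunks start at or after $u_\ell$, and their starting thresholds are independent $\mathrm{Exp}(1)$ variables. Apply Rényi's representation to these thresholds and put
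$$Z=\max_{q\le p}\Big|\sum_{x=q}^p\frac{E_x-1}x\Big| .$$
Doob's inequality gives $\mathbb EZ\le2\pi/\sqrt6<3$. For all $q\le p$ simultaneously, the $q$th largest threshold is at least $\ln(p/q)-Z$.

Suppose the request has $r$ effective redundant chunks. Then at most $r$ of its primary chunks are unfinished at $f_\ell$, so
$$f_\ell-u_\ell\ge\psi\Big(\ln\frac p{r+1}-Z\Big).$$
This also holds when $r\ge p$, since the right side is then zero. By (1), the right side is at least $T(r+1)-\eta_\ell$, where $\eta_\ell=y(\ln(\kappa/p)+Z+1)$.

Since $r\le n-k$, either $q_\ell=r+1$ or $q_\ell=\kappa<r+1$. In both cases $T(r+1)=T(q_\ell)$. Summing the expectations of the errors over all requests and all $p$ completes the proof. ∎

The second bound says that redundancy postpones later starts.

**Lemma 5.** *Let $i=i(\ell)$. Then $u_\ell\ge a_i$. There is a random variable $e_\ell\ge0$ with $\mathbb Ee_\ell\le3\sigma$ such that, for all $b\le i$ simultaneously,*
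$$u_\ell\ge a_b+\frac{X[b,i]+\Delta\rho(a_b,u_\ell)}L-e_\ell .$$

*Proof.* The first $\ell$ slots belong to at least $i$ requests, so $u_\ell\ge a_i$. Each of these requests has started its $k-\kappa$ non-critical primary chunks. Hence at least $ik-\kappa+1$ primary chunks have started by $u_\ell$.

A completed request has $k$ completed chunks, and every started chunk of an unfinished request is completed or in service. So at least $J=ik-\kappa+1-L$ chunks are completed by $u_\ell$. At most $(b-1)k$ are completed by $a_b$. Thus all thresholds $\xi_j$ with $(b-1)k<j\le J$ are handed out during $[a_b,u_\ell]$.

Suppose transfers of lengths $\tau_1,\tau_2,\dots$ have reduced $\xi_j$ to $z$, where $z=0$ if it has been used up. Then $\xi_j=z+\sum_h\Lambda(\tau_h)$, and (1) gives $\psi(\xi_j)\le\psi(z)+\sum_h\tau_h$. Let $R$ be the sum of $\psi(z)$ over the $L$ thresholds held at $u_\ell$. The total transfer time in $[a_b,u_\ell]$ is then at least
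$$\sum_{(b-1)k<j\le J}\psi(\xi_j)-R .$$

At most $(b-1)k$ primary chunks start before $a_b$, and at most $L$ chunks are in setup at $u_\ell$. The total setup time in $[a_b,u_\ell]$ is therefore at least
$$\Delta\big(J-(b-1)k+\rho(a_b,u_\ell)\big).$$

Adding the two bounds gives
$$L(u_\ell-a_b)\ge X[b,i]+\Delta\rho(a_b,u_\ell)-R-\sum_{J<j\le ik}X_j,$$
and this is valid also when $J<(b-1)k$. Put $e_\ell=(R+\sum_{J<j\le ik}X_j)/L$. The sum has fewer than $2L$ terms, and $\mathbb ER=Ly$ because $u_\ell$ is a stopping time. Hence $\mathbb Ee_\ell\le3\sigma$. ∎

## Appendix C. Proof of Theorem 1

Run a competitor $\pi$ as in Appendix B. Run FCFS-HR on the same probability space, giving its $j$th primary chunk the downloading time $X_j$. For each $b$, reserve $L$ further independent copies of $X$. If request $b$ opens an epoch, use these for that epoch's redundant chunks. By Lemma 1 they suffice.

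When request $b>1$ opens an epoch, some thread has idled during $(a_{b-1},a_b)$, so no earlier chunk is waiting. Define the *overhead* $W_b$ as the total remaining time of the earlier chunks in service at $a_b$, plus the sum of the $L$ reserved times. Let $b(i)$ be the opener of the epoch containing request $i$.

**Lemma 6.** *For every $i$, $\mathbb EW_{b(i)}\le11L\sigma$.*

*Proof.* Fix $i$ and write $W^*=W_{b(i)}$. It has finite mean, being bounded by a finite sum of downloading times. For $b\le i$, let $O_b$ be the event that $b$ opens an epoch, and put
$$\Gamma_b=\max_{b\le c\le i}\big\{L(a_c-a_b)-X[b,c-1]\big\}.$$

Suppose $b=b(i)$ and $b\le c\le i$. During $[a_b,a_c]$, the total idle time is below $4L\sigma$ and the total busy time is at most $W_b+X[b,c-1]$. Hence $\Gamma_b\le W_b+4L\sigma$, and
$$W^*\le\sum_{b\le i}\mathbf 1_{O_b}\,W_b\,\mathbf 1\{\Gamma_b\le W_b+4L\sigma\}.$$

Let $\widehat W$ be a sum of $2L$ independent copies of $X$, independent of everything else. Condition on the observed history at the arrival of $b$, which determines $O_b$. On $O_b$, Lemma 2 shows that $W_b$ is stochastically at most $\widehat W$. The variable $\Gamma_b$ depends only on the $X_j$ with $j>(b-1)k$, so it is independent of the history and of $W_b$. Each summand is nondecreasing in $W_b$. Therefore
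$$\mathbb EW^*\le\mathbb E\big[\widehat W\,\nu(\widehat W+4L\sigma)\big],\tag{4}$$
where $\nu(z)$ is the number of openers $b\le i$ with $\Gamma_b\le z$.

To bound $\nu(z)$ when it is nonzero, let $b$ be the first opener it counts. The idle time in $[a_b,a_{b(i)}]$ is at least $4L\sigma(\nu(z)-1)$. All primary work of requests $b,\dots,b(i)-1$ is done in this interval, apart from at most $W^*$. So the same idle time is at most $\Gamma_b+W^*\le z+W^*$. Thus, for $z\ge0$,
$$\nu(z)\le1+\frac{z+W^*}{4L\sigma}.$$

Substitute this into (4), using $\mathbb E\widehat W=2L\sigma$ and $\mathbb E\widehat W^2\le6L^2\sigma^2$:
$$\mathbb EW^*\le2\,\mathbb E\widehat W+\frac{\mathbb E\widehat W^2+\mathbb E\widehat W\,\mathbb EW^*}{4L\sigma}\le\frac{11}2L\sigma+\frac12\mathbb EW^* .$$
The lemma follows. ∎

*Step 1: an upper bound for FCFS-HR.* Put $\tau_i=a_{b(i)}+X[b(i),i]/L$. No thread idles between $a_i$ and $v_i$, so the idle time in $[a_{b(i)},v_i]$ is below $4L\sigma$. The busy time in this interval is at most $W_{b(i)}+X[b(i),i]$. Lemma 6 gives $\mathbb Ev_i\le\mathbb E\tau_i+15\sigma$, and Lemma 3 gives
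$$\mathbb Ec_{i,\text{FCFS-HR}}\le\mathbb E[\tau_i+T(m_i+1)]+19\sigma.\tag{5}$$

*Step 2: charging the competitor for its redundancy.* Steps 2 and 3 hold on each sample path. Fix an epoch of FCFS-HR with opener $b$ and $B$ requests. Let $\mathcal S$ be the set of the $B\kappa$ slots of $\pi$ whose levels lie in this epoch. For $\ell\in\mathcal S$, let
$$P_\ell=\#\{\ell'\in\mathcal S:u_{\ell'}\ge f_\ell\}.$$

The redundant chunks of the owner of $\ell$ start in $[u_\ell,f_\ell]\subseteq[a_b,f_\ell]$. Each request owns at most $\kappa$ slots of $\mathcal S$. Consequently
$$\sum_{\ell\in\mathcal S}\rho(a_b,u_\ell)\ge\frac1\kappa\sum_{\ell\in\mathcal S}(q_\ell-1)P_\ell .$$
Lemma 5 now yields
$$\sum_{\ell\in\mathcal S}f_\ell\ge\sum_{\ell\in\mathcal S}(\tau_{i(\ell)}-e_\ell+A_\ell),\qquad A_\ell=f_\ell-u_\ell+\frac{\Delta(q_\ell-1)P_\ell}{L\kappa}.\tag{6}$$

*Step 3: a lower bound on the charge.* Let $\ell$ be the $g$th last slot of $\mathcal S$, and put
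$$Q_g=\min\{M,\max\{1,\beta L\kappa/g\}\}.$$
We claim that
$$A_\ell\ge T(Q_g)-\eta_\ell-2\sigma.\tag{7}$$
If $q_\ell\le Q_g$, this follows from Lemma 4. Otherwise $Q_g<M$, so $Q_g\ge\beta L\kappa/g$, and there are two cases.

**Case 1:** $P_\ell\ge g/2$. Put $z=q_\ell/Q_g>1$. Since $q_\ell-1\ge Q_g(z-1)$, the last term of $A_\ell$ is at least
$$\sigma(z-1)/2\ge y(\ln z-1).$$
By Lemma 4 and (2), $f_\ell-u_\ell\ge T(Q_g)-y(\ln z+1)-\eta_\ell$. Adding these bounds proves (7).

**Case 2:** $P_\ell<g/2$. Then more than $g/2$ primary chunks start in $[u_\ell,f_\ell)$, and each holds its thread for at least $\Delta$. Put $z=g/(\beta L)\ge\kappa/Q_g\ge1$. By (1), $T(Q_g)\le y(\ln z+1)$. Hence
$$f_\ell-u_\ell\ge\Delta\Big(\frac g{2L}-1\Big)=\frac{\sigma z}2-\Delta\ge y\ln z-\Delta\ge T(Q_g)-\sigma,$$
which again proves (7).

*Step 4: comparison.* Put $Q=Q_{B\kappa}=\min\{M,\max\{1,\beta L/B\}\}$. We have $Q\le Q_g\le(B\kappa/g)Q$. By (2), the average of $T(Q_g)$ over $g=1,\dots,B\kappa$ is at least $T(Q)-2y$.

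Every request $i$ of the epoch satisfies
$$m_i+1\ge\min\Big\{M,\max\Big\{1,\frac L{BH_M}\Big\}\Big\}\ge\frac Q{\beta H_M}.$$
So $T(Q)\ge T(m_i+1)-y\ln(\beta H_M)-y$, again by (2).

Sum (6) and (7) over all epochs and use (3):
$$\sum_ic_{i,\pi}\ge\sum_i[\tau_i+T(m_i+1)]-N\big(y\ln(\beta H_M)+5\sigma\big)-\frac1\kappa\sum_\ell(e_\ell+\eta_\ell).$$
The last term has expectation at most $8\sigma N$. Comparing with (5) gives
$$\overline D_{\text{FCFS-HR}}\le\overline D_\pi+y\ln(\beta H_M)+32\sigma .$$
Taking the infimum over $\pi$ proves Theorem 1. ∎

## Appendix D. Proof of Theorem 2

Here $T(q)=y\ln(\kappa/q)$ for $q\le\kappa$. The bounds of Theorems 2 and 3 are negative when $M<e^{60}$, so assume $M\ge e^{60}$. We may also assume that $\pi$ has finite average flow time on the sequences below. For a centered random variable $\zeta$ and $x>0$, we will use
$$\mathbb E(\zeta-x)^+\le\frac{\operatorname{Var}\zeta}{4x},\tag{8}$$
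which follows from $(\zeta-x)^+\le\zeta^2/(4x)$.

*Step 1: the arrival sequences.* Let $S=\lfloor\frac14\log_2M\rfloor$ and $\varepsilon=1/\ln M$. Put $N_0=t_0=0$. For $1\le h\le S$, define
$$N_h=2^h\Big\lceil\frac L{\sqrt M}\Big\rceil,\qquad \theta_h=\frac L{N_h},\qquad U_h=\frac{\sigma kN_h}L,\qquad t_h=(1-\varepsilon)U_h .$$
Batch $h$ consists of $B_h=N_h-N_{h-1}\ge N_h/2$ requests arriving at time $t_{h-1}$. The sequence $I_s$ consists of batches $1,\dots,s$.

Since $e^{60}\le M\le\kappa\le L$, we have
$$S\le\theta_h\le\frac{\sqrt M}2,\qquad \theta_1\ge\frac{\sqrt M}4,\qquad U_h\ge2\sigma\sqrt\kappa,\qquad \varepsilon U_h\ge2\sigma\ln\kappa,$$
as well as $\varepsilon N_h\ge1$, $S\le\ln M\le\sqrt L$ and $\ln M\le H_M\le3S$.

*Step 2: a policy that knows $s$.* On $I_s$, use the quota policy with $m_i=\lfloor\theta_s\rfloor$. It has at most $L$ redundant chunks; let $W$ be their total downloading time. Let $R_h$ be the total remaining time of the chunks in service just before $t_h$.

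For request $i$, consider the latest batch, up to its own, that found no chunk waiting. No thread idles from the arrival of that batch until $v_i$. Hence
$$Lv_i\le X[1,i]+\sum_{1\le h<s}(Lt_h-X[1,N_h])^++\max_{0\le h<s}R_h+W .$$
By (8), the sum has mean at most $S\sigma/(4\varepsilon)\le L\sigma$. Each $R_h$ is stochastically at most a sum of $L$ independent copies of $X$, so the maximum has mean at most $L\sigma+S\sigma\sqrt L\le2L\sigma$. Also $\mathbb EW\le L\sigma$. Lemma 3 therefore gives
$$\mathbb Ec_i\le\frac{\sigma ik}L+y\ln\frac\kappa{\theta_s}+8\sigma.\tag{9}$$

*Step 3: an online policy.* Run $\pi$ on $I_s$. A slot *belongs to batch $h$* if its level lies in $(N_{h-1},N_h]$. For such a slot, put
$$w_\ell=(q_\ell-1)\,\mathbf 1\{f_\ell<t_h\}.$$
This variable is determined by the run before $t_h$. Since $\pi$ is online, its law is the same for all $s\ge h$. The following quantities therefore do not depend on $s\ge h$:
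$$\omega_h=\frac1{L\kappa}\sum_{\ell\text{ in batch }h}\mathbb Ew_\ell,\qquad z_h=\frac1{B_h\kappa}\sum_{\ell\text{ in batch }h}\mathbb E\ln(1+w_\ell).$$

Let $\rho_h$ be $1/\kappa$ times the sum of $w_\ell$ over the slots of batches $1,\dots,h-1$. Then $\mathbb E\rho_h=L\sum_{j<h}\omega_j$. A slot $\ell$ of batch $h$ starts no earlier than $t_{h-1}$, so $\rho(0,u_\ell)\ge\rho_h$.

Let this slot have level $i$, and put $\delta_i=\big((X[1,i]-\sigma ik)/L-\varepsilon U_h\big)^+$. By (8), $\mathbb E\delta_i\le\sigma/(4\varepsilon L)\le\sigma$. We claim that
$$f_\ell\ge\frac{X[1,i]}L+\frac{\Delta\rho_h}{2L}+y\ln\frac\kappa{1+w_\ell}-e_\ell-\eta_\ell-\delta_i-y\ln M\cdot\mathbf 1\{i>(1-3\varepsilon)N_h\}.\tag{10}$$

If $f_\ell<t_h$ or $i>(1-3\varepsilon)N_h$, this follows by adding Lemma 4 to Lemma 5 with $b=1$, and using $q_\ell\le M$. Otherwise $w_\ell=0$ and
$$f_\ell\ge t_h\ge\frac{\sigma ik}L+2\varepsilon U_h\ge\frac{X[1,i]}L+2y\ln\kappa-\delta_i .$$
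Averaging this inequality with the bound on $f_\ell\ge u_\ell$ from Lemma 5 proves (10).

The indicator in (10) is nonzero for at most $3\varepsilon N_h+1\le8\varepsilon B_h$ levels of batch $h$. Averaged over the slots, the four error terms thus have total expectation at most $(3+5+1+8)\sigma$.

Let $G_s$ be the value of $\overline D_\pi-\overline D_{\rm opt}$ on $I_s$. From (3), (9) and (10),
$$G_s\ge\sum_{h\le s}\frac{B_h}{N_s}\Big[\frac\Delta2\sum_{j<h}\omega_j+y(\ln\theta_s-z_h)\Big]-25\sigma.\tag{11}$$

*Step 4: averaging over $s$.* Jensen's inequality and $\theta_h\ge S$ give
$$z_h\le\ln(1+2\theta_h\omega_h)\le\ln(2\theta_h)+\ln(\omega_h+1/S).$$
We have $\theta_s=2^{h-s}\theta_h$, $B_h/N_s\le2^{h-s}$ and $\sum_{j\ge0}2^{-j}(j+1)\ln2<3$. Hence
$$G_s\ge\sum_{h\le s}\frac{B_h}{N_s}\Big[\frac\Delta2\sum_{j<h}\omega_j-y\ln(\omega_h+1/S)\Big]-28\sigma .$$

The weights $\gamma_h=\sum_{s=h}^SB_h/N_s$ lie in $[\frac12,2]$ and sum to $S$, and $\gamma_S=\frac12$. When we sum over $s$, the coefficient of the linear term $\omega_h$ is at least $\Delta(S-h)/4$. Since $\Delta\ge y/\beta$, we obtain
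$$\sum_{s=1}^SG_s\ge y\sum_{h=1}^S\gamma_h\big[\alpha_h\omega_h-\ln(\omega_h+1/S)\big]-28\sigma S,\qquad\alpha_h=\frac{S-h}{8\beta}.$$

For $h<S$, the bracket is at least $\ln\alpha_h$. This follows from $\ln x\le x-1$ at $x=\alpha_h(\omega_h+1/S)$, together with $\alpha_h\le S$. For $h=S$, we have $\omega_S\le M-1$, so the bracket is at least $-\ln M\ge-3S$.

Using $\sum_{h<S}\ln\frac S{S-h}\le S$, we conclude that
$$\frac1S\sum_{s=1}^SG_s\ge y\Big(\ln\frac S{8\beta}-4\Big)-28\sigma\ge y\ln\frac{H_M}\beta-36\sigma .$$
Some $G_s$ is at least this average, which proves Theorem 2. ∎

## Appendix E. Proof of Theorem 3

Assume again that $M\ge e^{60}$, and use the single batch $I_1$ of Appendix D. If some $w_\ell$ is positive, a redundant chunk started before $t_1$. Under low-priority redundancy, the last slot $\ell^*=N_1\kappa$ then also started before $t_1$. By Lemma 5, this requires
$$e_{\ell^*}+\frac{|X[1,N_1]-\sigma kN_1|}L>\varepsilon U_1 .$$

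The left side has mean at most $3\sigma+\sqrt{\sigma U_1/L}$. Since $U_1\ge2\sigma\sqrt M$ and $L\ge M$, Markov's inequality bounds the probability of this event by $3\ln M/\sqrt M$. As $1+w_\ell\le M$, it follows that
$$z_1\le\frac{3(\ln M)^2}{\sqrt M}\le1 .$$

Inequality (11) with $s=1$, together with $\theta_1\ge\sqrt M/4$, now gives
$$G_1\ge y(\ln\theta_1-1)-25\sigma\ge\frac y2\ln M-30\sigma .$$
This proves Theorem 3. ∎
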